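# Multiplicity Profiles of Structured Networks with Dynamical Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a zero/nonzero/arbitrary pattern, let $m(\lambda)$ be the largest geometric multiplicity of $\lambda\in\mathbb C$ among the real matrices with that pattern. Mousavi, Kouvelas and Johansson bound this quantity on a set $\Delta\subseteq\mathbb C$ by a zero forcing number. We ask how $m(\lambda)$ can vary with $\lambda$. Away from the origin, it is a step function of the squared damping ratio, with algebraic breakpoints. We prove that, up to normalization and an arbitrarily small uniform error, there is no other restriction: every nonnegative step function of this kind, with any nonnegative value at the origin, is approximated by a directed network of second-order nodes. In particular, nonreal eigenvalues can be more degenerate than all real eigenvalues by an arbitrarily large factor, even for patterns with an arbitrary diagonal. The construction is not efficient. By contrast, for undirected networks with unstructured nodes and couplings, the maximum multiplicity of a nonreal eigenvalue is exactly a matching number.

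## I. Introduction

The geometric multiplicity of a mode measures how many inputs it takes to control it. By the Popov–Belevitch–Hautus (PBH) test, an eigenvalue of geometric multiplicity $k$ requires $k$ inputs, and a generic input matrix with $k$ columns suffices (see, e.g., [2]). When only the pattern of the system matrix is known, the relevant number is the largest multiplicity that the pattern allows.

Mousavi, Kouvelas and Johansson [1] study structured networks one region of the spectrum at a time. They fix $\Delta\subseteq\mathbb C$ and bound the multiplicities of the eigenvalues in $\Delta$ by the zero forcing number of a $\Delta$-network graph. Their bound depends on $\Delta$ only through what is known about the spectra of individual nodes. This raises the question of how much the true maximum depends on the location of the mode.

One might expect real modes to be the worst case. They are for strong structural controllability: the rank tests of [3] imply that if no real eigenvalue can be uncontrollable, then no eigenvalue can. We show that multiplicities behave differently. Almost all the inputs that a network may need can be needed only for undamped oscillations, or only for modes of one prescribed algebraic damping ratio.

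### A. Literature Review

Zero forcing was introduced as a bound on maximum nullity in [4], extended to directed graphs in [5], and linked to strong structural controllability in [6], [3]. Separate multiplicity bounds for positive and negative eigenvalues of sign patterns appear in [7]. Which nonreal numbers can occur as eigenvalues at all has been studied for sign patterns in [8] and for zero/arbitrary patterns in [9]. We know of no earlier study of the maximum multiplicity as a function on the complex plane.

The closest result to our separation of real and nonreal modes is that of Berman et al. [10], who give patterns and graphs whose minimum rank is smaller over $\mathbb C$ than over $\mathbb R$. Direct sums of such an example enlarge the difference between the two maximum nullities, but not their ratio. Gaps between fields have been amplified in network coding by graph products [11]. The obstacle here is that a system matrix is square. Each added constraint brings a new state with it, and that state may raise the multiplicity at every $\lambda$.

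Several ingredients are borrowed. Lemma 4 is a von Staudt construction, as in Mnëv's universality theorem [12], and Lemma 3 is a variant of the Erdős–Hajnal construction [13]. Lemma 1 uses Tanner's description of a linear system by a graph [14] and Lück's approximation argument [15]; see [16] for ranks of locally tree-like adjacency matrices. Our weights are unrestricted, so they must first be normalized. That step is modeled on valuated matroid intersection [17] and on scaling by cycle means [18].

### B. Main Contributions

1. We determine the functions $\lambda\mapsto m(\lambda)$ up to normalization and uniform approximation (Theorem 1). Directed networks of second-order nodes realize all the possibilities.
2. We show that the ratio of nonreal to real maximum multiplicity is unbounded, even for arbitrary-diagonal patterns (Corollary 2). Hence so is the ratio of complex to real maximum nullity of square zero/nonzero/arbitrary patterns.
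3. For undirected networks with unstructured nodes and couplings, and $\Delta\cap\mathbb R=\emptyset$, we replace the bound of [1] by an exact formula computable in polynomial time (Theorem 2).

### C. Outline

Section II gives the definitions and formulates the problem. Section III proves a rank estimate for sparse sums of blocks. Section IV contains the main results, and Section V concludes.

## II. Preliminaries

For a matrix $X$, we write $X[R,C]$ for the submatrix with rows $R$ and columns $C$. Ranks and kernels are taken over $\mathbb C$.

### A. Definitions

*Pattern matrices:* For $\mathcal A\in\{0,*,?\}^{N\times N}$, the class $\mathcal P(\mathcal A)$ consists of the real matrices that are zero at the entries $0$ and nonzero at the entries $*$. The entries $?$ are unrestricted. The pattern is *arbitrary-diagonal* if all its diagonal entries are $?$.

*Networks:* A network partitions the $N$ states, also called vertices, into $n$ nodes. The matrix $A$ is partitioned accordingly into blocks $A_{ij}$. Given $\Delta\subseteq\mathbb C$ and a characteristic vector $f\in\{*,?\}^n$, the class $\mathcal S(f,\mathcal A)$ of [1] consists of those $A\in\mathcal P(\mathcal A)$ for which $A_{kk}$ has no eigenvalue in $\Delta$ whenever $f(k)=*$. If $f\equiv\,?$, it equals $\mathcal P(\mathcal A)$.

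*$\Delta$-network graphs:* This graph on the nodes has an edge from $j$ to $i\ne j$ when $\mathcal A_{ij}\neq0$. The edge is solid if all matrices in $\mathcal P(\mathcal A_{ij})$ have full row rank, and dotted otherwise. Node $k$ has a solid loop if $f(k)=*$ and a dotted loop otherwise. A node with exactly one white out-neighbor, joined to it by a solid edge, turns that out-neighbor black. The number $\mathcal Z$ is the least total number of vertices in a set of black nodes from which all nodes become black.

*Multiplicities:* Put $\psi_A(\lambda)=\dim\ker(A-\lambda I)$. Proposition 2 of [1] states that
$$\psi_A(\lambda)\le\mathcal Z\qquad\text{for all }\lambda\in\Delta,\ A\in\mathcal S(f,\mathcal A).\tag{1}$$

### B. Multiplicity Profiles

**Definition 1.** The *multiplicity profile* of $\mathcal A$ is the function
$$m_{\mathcal A}(\lambda)=\max\{\psi_A(\lambda)\mid A\in\mathcal P(\mathcal A)\},\qquad\lambda\in\mathbb C.$$

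**Example 1.** For a directed cycle of length $N$ with entries $*$ and no loops, the profile is $1$ where $\lambda^N$ is real and nonzero, and $0$ elsewhere. For the pattern with all entries $?$, it is $N$ on the real axis and $\lfloor N/2\rfloor$ off it.

For $\lambda\ne0$, let $c(\lambda)=(\Re\lambda)^2/|\lambda|^2$ be the squared damping ratio.

**Definition 2.** A *cell* is either $\{0\}$ or a set $\{\lambda\neq0\mid c(\lambda)\in J\}$, where $J\subseteq[0,1]$ is an algebraic point or a nonempty interval with algebraic endpoints. The interval may be open, closed or half-open. A *step function* is a function on $\mathbb C$ that is constant on each member of some finite partition of $\mathbb C$ into cells.

For instance, $\mathbb R\setminus\{0\}$, $\mathrm i\mathbb R\setminus\{0\}$ and $\mathbb C\setminus\mathbb R$ are cells.

**Proposition 1.** Every multiplicity profile is a step function.

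**Proof.** The class $\mathcal P(\mathcal A)$ consists of real matrices and is closed under nonzero real scaling. So $m_{\mathcal A}$ is invariant under conjugation and nonzero real scaling, and for $\lambda\ne0$ it depends only on $c(\lambda)$. The values of $c(\lambda)$ at which $m_{\mathcal A}(\lambda)=k$ are defined by a first-order formula over $\mathbb R$ with integer coefficients. By the Tarski–Seidenberg theorem, they form a finite union of algebraic points and intervals with algebraic endpoints. ∎

### C. Problem Formulation

*Problem 1:* Which shapes can a multiplicity profile have? In particular, is its maximum bounded by a constant multiple of its maximum on the real axis?

*Problem 2:* For $\Delta\cap\mathbb R=\emptyset$, find networks with dynamical nodes for which the maximum of $\psi_A(\lambda)$ over $\mathcal S(f,\mathcal A)$ has an exact combinatorial formula.

## III. Sparse Sums of Blocks

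This section shows that blocks arranged without short cycles can cancel each other only slightly, whatever their entries are.

### A. Local Constraints on a Graph of Large Girth

A set $I\subseteq E$ is an *information set* of a subspace $U\subseteq\mathbb C^E$ if the coordinate projection $U\to\mathbb C^I$ is bijective.

**Lemma 1.** For every $D\geq 2$ and $\eta>0$, there is a $g$ with the following property. Let $H$ be a bipartite graph with edge set $E$, degrees at most $D$, and no cycle of length at most $g$. For each vertex $v$, let $U_v$ be a subspace of $\mathbb C^{E(v)}$, where $E(v)$ is the set of edges at $v$. Let $U,V\subseteq\mathbb C^E$ be the direct sums of these subspaces over the left and the right vertices, respectively. Suppose that $E$ can be partitioned into an information set of $U$ and an information set of $V$. Then
$$\dim(U\cap V)\le\eta|E|.$$

**Proof.** *Step 1: Choice of coordinates.* Fix basis matrices of $U$ and $V$, and let $p_I(U)$ and $p_J(V)$ denote their maximal minors. Choose a partition $E=I\cup J$ that maximizes $|p_I(U)p_J(V)|$. By assumption, the maximum is positive.

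Orient the edges of $I$ toward the left and those of $J$ toward the right. At each vertex $v$, the incoming edges form an information set of $U_v$. So membership in $U_v$ says that the outgoing values are a fixed linear function of the incoming values. Collect these functions in an $E\times E$ matrix $Z$. Then $U\cap V=\ker(\mathrm{Id}-Z)$, and
$$Z(e,e')\neq0\ \Longrightarrow\ \operatorname{tail}(e)=\operatorname{head}(e').\tag{2}$$

In the order $(I,J)$, we have $Z=\begin{bmatrix}0&Y\\X&0\end{bmatrix}$, where $U$ and $V$ are the column spaces of $\begin{bmatrix}\mathrm{Id}\\X\end{bmatrix}$ and $\begin{bmatrix}Y\\ \mathrm{Id}\end{bmatrix}$. For $S\subseteq E$, the minor $\det Z[S,S]$ vanishes unless $|S\cap I|=|S\cap J|$. In that case,
$$|\det Z[S,S]|=|\det X[S\cap J,S\cap I]|\,|\det Y[S\cap I,S\cap J]|=\frac{|p_{I\triangle S}(U)\,p_{J\triangle S}(V)|}{|p_I(U)\,p_J(V)|}.$$
Hence all principal minors of $Z$ have modulus at most $1$.

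*Step 2: Normalization.* A *circuit* is a cyclic sequence of distinct edges $e_0,\dots,e_{\ell-1}$ with $Z(e_{i+1},e_i)\ne0$ for all $i$ modulo $\ell$. Its *weight* is the product of the moduli of these entries. Diagonal similarities preserve weights, principal minors, property (2), and the nullity of $\mathrm{Id}-Z$.

Put $\beta=2\cdot D!$. We claim that every circuit of length $\ell$ has weight at most $(2\beta)^\ell$. If circuits exist, choose one that maximizes $\mu=(\beta\cdot\text{weight})^{1/\ell}$. After a diagonal similarity, all its entries have the same modulus $\kappa$, so $\mu=\kappa\beta^{1/\ell}$.

For $1\le s\le\ell-1$, a nonzero entry $Z(e_{i+1+s},e_i)$ closes a circuit of length $\ell-s$ whose other entries have modulus $\kappa$. Maximality of $\mu$ gives $\beta\,|Z(e_{i+1+s},e_i)|\,\kappa^{\ell-s-1}\le\mu^{\ell-s}$, that is,
$$|Z(e_{i+1+s},e_i)|\le\kappa\beta^{-s/\ell}.\tag{3}$$

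Let $S=\{e_0,\dots,e_{\ell-1}\}$. By (2), after permuting rows and columns, $Z[S,S]$ is block diagonal, with one block for each vertex $v$ that the circuit visits. The columns of this block are the edges of $S$ entering $v$, and its rows are those leaving $v$. The shift $e_i\mapsto e_{i+1}$ is a bijection between the two sets. So the block is square, of some order $k\le D$, and the shift contributes a term of modulus $\kappa^k$ to its determinant.

Write any other bijection as $e_i\mapsto e_{i+1+s_i}$ with $0\le s_i<\ell$. It has the same image as the shift, so $\sum s_i$ is a positive multiple of $\ell$. By (3), its term has modulus at most $\kappa^k/\beta$. The determinant of the block therefore has modulus at least $\kappa^k/2$.

There are at most $\ell$ blocks, so Step 1 gives $1\ge(\kappa/2)^\ell$. Thus $\kappa\le2$ and $\mu\le2\beta$, which proves the claim.

Let $\pi(e)\geq1$ be the largest product of the numbers $|Z(\cdot,\cdot)|/(2\beta)$ along a walk ending at $e$, the empty walk included. It is finite by the claim, and $|Z(e,e')|\,\pi(e')\le2\beta\,\pi(e)$. After a diagonal similarity, we may therefore assume that all entries of $Z$ have modulus at most $2\beta$. Each row and column has at most $D$ nonzero entries, so $\|Z\|\le2\beta D$.

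*Step 3: Random phases.* Put $\rho=1+2\beta D$. Let $\Omega=\operatorname{diag}(\omega_e)$, where the $\omega_e$ are independent and uniform on the unit circle, and let
$$G_\Omega=(\mathrm{Id}-\Omega Z)^*(\mathrm{Id}-\Omega Z).$$
The eigenvalues of $G_\Omega$ lie in $[0,\rho^2]$.

If $2k\le g$, then $\operatorname{tr}(\mathrm{Id}-G_\Omega/\rho^2)^k$ does not depend on $\Omega$. To see this, expand it into traces of words of length at most $2k$ in $\Omega Z$ and its adjoint. A term of such a trace involves at most $2k$ edges of $H$, and these form a forest. On this forest, choose unimodular numbers $\xi(v)$ with $\omega_e=\xi(\operatorname{head}e)/\xi(\operatorname{tail}e)$. By (2),
$$\omega_eZ(e,e')=\xi(\operatorname{head}e)\,Z(e,e')\,\xi(\operatorname{head}e')^{-1}$$
for the edges of the term. The factors $\xi$ therefore cancel in the term.

Next, $\det(\mathrm{Id}-\Omega Z)$ is a polynomial in the $\omega_e$ with constant term $1$. Jensen's formula, applied one variable at a time, gives $\mathbb E\log|\det(\mathrm{Id}-\Omega Z)|\ge0$. For $0<\tau<1$, let $n_\tau$ count the singular values of $\mathrm{Id}-\Omega Z$ below $\tau$. Since $\log|\det(\mathrm{Id}-\Omega Z)|\le n_\tau\log\tau+|E|\log\rho$, we get $\mathbb E\,n_\tau\le|E|\log\rho/\log(1/\tau)$. Consequently,
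$$\dim\ker(\mathrm{Id}-Z)\le\operatorname{tr}(\mathrm{Id}-G_{\mathrm{Id}}/\rho^2)^k=\mathbb E\operatorname{tr}(\mathrm{Id}-G_\Omega/\rho^2)^k\le|E|\left(\frac{\log\rho}{\log(1/\tau)}+\Big(1-\frac{\tau^2}{\rho^2}\Big)^k\right).$$
Choose $\tau$, and then $k$, so that each summand is at most $\eta/2$, and take $g=2k$. These choices depend only on $D$ and $\eta$. ∎

### B. Block Designs

A *design* is a finite family of pairs $(R_t,C_t)$, called *blocks*, where $R_t$ is a set of rows and $C_t$ a set of columns. Rows and columns together are called *lines*. The *incidence graph* joins each block to its lines.

**Lemma 2.** For every $D\ge2$ and $\eta>0$, there is a $g$ with the following property. Let $F=\sum_tF_t$ be a complex $K\times K$ matrix, where $F_t$ vanishes outside $R_t\times C_t$. Suppose that the incidence graph has degrees at most $D$ and no cycle of length at most $g$. Suppose also that there are nonsingular submatrices $F_t[R'_t,C'_t]$, possibly empty, with pairwise disjoint row sets, pairwise disjoint column sets, and total order $r$. Then
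$$\operatorname{rank}F\ge r-\eta K.$$

**Proof.** Delete all lines that belong to none of these submatrices. This leaves an $r\times r$ matrix $F'$ and an incidence graph with at most $2DK$ edges. Assign subspaces to the vertices of this graph as follows:

- a block $t$ receives $\{(x,y)\in\mathbb C^{C_t}\times\mathbb C^{R_t}\mid y=F_tx\}$;
- a column receives the constant vectors;
- a row receives the vectors with sum zero.

With the blocks on the left, $U\cap V$ is isomorphic to $\ker F'$.

Let $I$ consist of the edges from each block $t$ to the rows in $R'_t$ and to the columns in $C_t\setminus C'_t$. This is an information set of $U$, because $F_t[R'_t,C'_t]$ is nonsingular. Its complement contains exactly one edge at each column and all but one edge at each row, so it is an information set of $V$. Now apply Lemma 1 with $\eta/(2D)$. ∎

**Lemma 3.** For every $b\ge1$ and $0<\varepsilon<1$, there is a $D$ such that the following holds for every $g$ and all sufficiently large $K$. There is a design on $K$ rows and $K$ columns, with $|R_t|=|C_t|=b$, such that:

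(a) its incidence graph has degrees at most $D$ and no cycle of length at most $g$;

(b) for all sets $R$ of rows and $C$ of columns with $|R|,|C|\ge\varepsilon K$, some block has $R_t\subseteq R$ and $C_t\subseteq C$.

**Proof.** Put $p=(\varepsilon/4)^{2b}$, $d=\lceil2/p\rceil$ and $D=\lceil8bd/\varepsilon\rceil$. Choose $dK$ blocks independently and uniformly. For large $K$, a given block lies within given sets $R,C$ of size at least $\varepsilon K/2$ with probability at least $p$. The probability that some such pair contains no block is at most $(4e^{-pd})^K$, which tends to $0$.

The expected number of cycles of length $2j$ is at most $(2K)^j(dK)^j(b/K)^{2j}=(2db^2)^j$. So for large $K$ there is an outcome in which every such pair contains a block and there are at most $\varepsilon K/4$ cycles of length at most $g$.

Mark one line on each of these cycles. Also mark the lines of degree greater than $D$, of which there are at most $2bdK/D\le\varepsilon K/4$. Delete every block that contains a marked line. Then (a) holds. If $|R|,|C|\ge\varepsilon K$, their unmarked parts have size at least $\varepsilon K/2$ and so contain a block, which was not deleted. ∎

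## IV. Main Results

We first construct patterns of matrix pencils whose nullity is large on one cell and small elsewhere. We then realize them as networks.

### A. Pencil Patterns

For $\lambda\in\mathbb C$, let $\mathbb F_\lambda=\mathbb R+\lambda\mathbb R$. This is the field $\mathbb R$ if $\lambda$ is real and $\mathbb C$ otherwise. A *pencil pattern* $\mathcal W$ is a matrix of the five symbols below. Each symbol stands for a pair of ordinary symbols, which constrain the real coefficients of an entry $x_0+\lambda x_1$.

| Symbol | Pattern of $(x_0,x_1)$ | Values of the entry |
|---|---|---|
| $0$ | $(0,0)$ | $0$ |
| $*$ | $(*,0)$ | $\mathbb R\setminus\{0\}$ |
| $?$ | $(?,0)$ | $\mathbb R$ |
| $\mathsf V$ | $(0,*)$ | $\lambda(\mathbb R\setminus\{0\})$ |
| $\mathsf F$ | $(?,?)$ | $\mathbb F_\lambda$ |

We write $\mathcal W_0,\mathcal W_1$ for the two ordinary patterns and $\mathcal W[\lambda]$ for the resulting class of matrices. This class is closed under multiplying rows or columns by nonzero reals. For square $\mathcal W$, let $\nu_{\mathcal W}(\lambda)$ be the maximum nullity in $\mathcal W[\lambda]$.

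**Lemma 4.** For every cell $\mathcal E$, there are pencil patterns $\mathcal X$ and $\mathcal Y$, of some sizes $s\times b$ and $b\times s$, such that for every $\lambda\in\mathbb C$,
$$\lambda\in\mathcal E\iff YX=0\ \text{ for some }X\in\mathcal X[\lambda],\ Y\in\mathcal Y[\lambda].$$
For $\mathcal E=\mathbb C\setminus\mathbb R$, the symbol $\mathsf V$ is not needed.

**Proof.** We first write a system of integer polynomial equations that is solvable exactly when $\lambda\in\mathcal E$. Each variable has type $?$, $\mathsf V$ or $\mathsf F$ and ranges over the corresponding values.

- For $\mathcal E=\{0\}$, take $z=0$ with $z$ of type $\mathsf V$.
- For $\mathcal E=\mathbb C\setminus\mathbb R$, take $z^2+1=0$ with $z$ of type $\mathsf F$.
- For the cell given by any other $J$, take $z$ of type $\mathsf V$ and real $a,u$, with
$$z^2+1=az,\qquad a^2+u^2=4,\qquad a^2/4\in J.$$

In the last case, the two equations force $|z|=1$ and $a=2\Re z$. They are solvable exactly when $\lambda\ne0$, and then $a^2/4=c(\lambda)$. The condition on $J$ becomes a system of equations in further real variables. Indeed, an algebraic number is specified by its minimal polynomial and two rational bounds, while $y\ge0$ and $y>0$ are expressed by $y=w^2$ and $yw^2=1$.

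Using auxiliary variables of type $\mathsf F$ and the constants $0,1$, rewrite the system so that each equation has the form $x+y=u$ or $xy=u$.

The pattern $\mathcal X$ has three columns and the following rows:

- $\infty_1=(*,0,0)$, $\infty_2=(0,*,0)$, $[0]=(0,0,*)$ and $[1]=(*,*,*)$;
- $[x]=(\text{type of }x,\mathsf F,*)$ for each variable $x$;
- $[x,y]=(\mathsf F,\mathsf F,*)$ for each ordered pair of variables or constants;
- $\sigma_k=(*,\mathsf F,0)$ for each equation $k$.

Each row of $\mathcal Y$ imposes a *test* $P\in\langle P',P''\rangle$ on three rows of $X$, where the span is over $\mathbb F_\lambda$. It does so by having $*$ in position $P$, $\mathsf F$ in positions $P'$ and $P''$, and zeros elsewhere. A test with $P=P'$ is vacuous and is omitted. Thus $YX=0$ for some $Y\in\mathcal Y[\lambda]$ exactly when $X$ passes all tests.

Real scalings of rows and columns preserve the types and the tests. So we may assume that all entries $*$ of $X$ equal $1$. Impose the tests
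$$[x]\in\langle[0],[1]\rangle,\qquad[x,y]\in\langle[x],\infty_2\rangle,\qquad[x,y]\in\langle[y],\infty_1\rangle,$$
the first for all variables and the other two for all pairs. They say that $[x]=(x,x,1)$ for a value $x$ of the correct type, and that $[x,y]=(x,y,1)$.

Write $\sigma_k=(1,t,0)$. The test $[x,y]\in\langle[x',y'],\sigma_k\rangle$ then says that $y-y'=t(x-x')$. Encode the $k$-th equation as follows:
$$x+y=u:\qquad[1,1]\in\langle[0,0],\sigma_k\rangle,\quad[x,u]\in\langle[0,y],\sigma_k\rangle;$$
$$xy=u:\qquad[1,y]\in\langle[0,0],\sigma_k\rangle,\quad[x,u]\in\langle[0,0],\sigma_k\rangle.$$
The first test fixes the slope as $t=1$ or $t=y$, respectively, and the second then states the equation. Hence some $X$ passes all tests if and only if the system is solvable.

Finally, append zero columns to $\mathcal X$ or zero rows to $\mathcal Y$ to make the product square. ∎

Lemma 4 only distinguishes a zero matrix from a nonzero one. The next result turns this into the difference between a zero matrix and one of almost full rank.

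**Proposition 2.** Let $\mathcal E$ be a cell and let $\varepsilon>0$. For every sufficiently large $K$, there is a square pencil pattern $\mathcal W$ with
$$\nu_{\mathcal W}(\lambda)=K\quad(\lambda\in\mathcal E),\qquad\nu_{\mathcal W}(\lambda)\le\varepsilon K\quad(\lambda\notin\mathcal E).$$
For $\mathcal E=\mathbb C\setminus\mathbb R$, the symbol $\mathsf V$ is not needed.

**Proof.** Assume $\varepsilon<1$, and take $\mathcal X,\mathcal Y$ from Lemma 4. Take $D$ from Lemma 3 for $b$ and $\varepsilon/2$. Then take $g$ from Lemma 2 for $D$ and $\eta=\varepsilon/2$. Finally, take a design from Lemma 3 for this $g$.

The pattern $\mathcal W$ has the $K$ rows and $K$ columns of the design, together with $s$ private rows and $s$ private columns for each block $t$. For each $t$, place:

- a diagonal of symbols $*$ on the private rows and private columns;
- a copy of $\mathcal X$ on the private rows and the columns $C_t$;
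- a copy of $\mathcal Y$ on the rows $R_t$ and the private columns.

All other entries are $0$. In a matrix $W\in\mathcal W[\lambda]$, call these three submatrices $\Theta_t$, $X_t$ and $Y_t$. Taking the Schur complement of the diagonal part shows that $W$ has the same nullity as the $K\times K$ matrix $F=\sum_tF_t$, where $F_t$ is $Y_t\Theta_t^{-1}X_t$ placed on $R_t\times C_t$. Note that $\Theta_t^{-1}X_t\in\mathcal X[\lambda]$.

If $\lambda\in\mathcal E$, all the $F_t$ can be made zero, so $\nu_{\mathcal W}(\lambda)=K$.

If $\lambda\notin\mathcal E$, every $F_t$ is nonzero, whatever the weights are. Select entries greedily. While at least $\varepsilon K/2$ rows, and hence as many columns, are unused, property (b) gives a block all of whose lines are unused. Select a nonzero entry of its matrix $F_t$, and declare the row and column of that entry used. No block is selected twice, and more than $(1-\varepsilon/2)K$ entries are selected. Lemma 2 gives $\operatorname{rank}F\ge(1-\varepsilon)K$. ∎

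### B. Realization by Second-Order Nodes

A *second-order network* has nodes $p$ with two states each and dynamics
$$\dot x_p=a_pv_p,\qquad\dot v_p=b_px_p+d_pv_p+\sum_{q\ne p}(\alpha_{pq}x_q+\alpha'_{pq}v_q).\tag{4}$$
Every node has the pattern $\begin{bmatrix}0&*\\?&?\end{bmatrix}$. Each coupling coefficient has a prescribed symbol $0$, $*$ or $?$.

**Proposition 3.** For every square pencil pattern $\mathcal W$, there are a second-order network with pattern $\mathcal A$ and an integer $L\geq1$ such that
$$L\,\nu_{\mathcal W}(\lambda)\le m_{\mathcal A}(\lambda)\le L\,(\nu_{\mathcal W}(\lambda)+1)\qquad\text{for all }\lambda\in\mathbb C.$$
If $\mathcal W$ does not contain $\mathsf V$, this remains true after all diagonal entries of $\mathcal A$ are replaced by $?$.

**Proof.** Let $\mathcal W$ have order $w$, and take $g\geq2$ from Lemma 2 for $D=2w$ and $\eta=1/w$. Free groups are residually finite. So there is a finite group $\Gamma$ with elements $\gamma_1,\dots,\gamma_w$ such that no nonempty reduced word of length at most $g$ in them is the identity. Put $L=|\Gamma|$.

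The nodes are the pairs $(i,h)$ with $1\le i\le w$ and $h\in\Gamma$. For $p=(i,h)$ and $q=(j,h\gamma_i)$, give $\alpha_{pq}$ and $\alpha'_{pq}$ the symbols $\mathcal W_0(i,j)$ and $\mathcal W_1(i,j)$. These two nodes are distinct, since $\gamma_i$ is not the identity. All other couplings are $0$.

Let $A\in\mathcal P(\mathcal A)$. A right eigenvector for $\lambda$ satisfies $v_p=\lambda x_p/a_p$. Eliminating the $v_p$ shows that $\psi_A(\lambda)$ is the nullity of the $wL\times wL$ matrix
$$F=\operatorname{diag}(\delta_p)+\sum_{h\in\Gamma}W_h,\qquad\delta_p=b_p+\frac{\lambda(d_p-\lambda)}{a_p}.$$
Here $W_h$ is supported on the rows $(i,h\gamma_i^{-1})$ and the columns $(j,h)$. Its entries are $\alpha_{pq}+\lambda\alpha'_{pq}/a_q$, so it is a copy of a matrix in $\mathcal W[\lambda]$. Distinct $W_h$ have disjoint rows and disjoint columns.

For the lower bound, take $a_p=1$, $b_p=-|\lambda|^2$ and $d_p=2\Re\lambda$. Then every $\delta_p$ is zero, and each $W_h$ can be given nullity $\nu_{\mathcal W}(\lambda)$.

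For the upper bound, regard each $W_h$ and each diagonal position as a block. For every $(i,h)$, the incidence graph contains the path
$$W_h\ -\ \text{column }(i,h)\ -\ \delta_{(i,h)}\ -\ \text{row }(i,h)\ -\ W_{h\gamma_i},$$
and it has no other edges. It is thus a subdivision of the Cayley graph of $\Gamma$ with respect to the $\gamma_i$, and has no cycle of length at most $g$. Its degrees are at most $2w$. Each $W_h$ has a nonsingular submatrix of order $w-\nu_{\mathcal W}(\lambda)$. By Lemma 2,
$$\operatorname{rank}F\ge L(w-\nu_{\mathcal W}(\lambda))-L.$$

For the last assertion, allow a term $c_px_p$ in the first equation of (4). Then $v_p=(\lambda-c_p)x_p/a_p$. This changes only the $\delta_p$ and the entries of type $\mathsf F$, and the latter remain in $\mathbb F_\lambda$. Both arguments still apply. ∎

### C. Classification of Profiles

We can now answer Problem 1.

**Theorem 1.** Every multiplicity profile is a step function. Conversely, let $\varphi:\mathbb C\to[0,1]$ be a step function and let $\varepsilon>0$. Then there are a second-order network with pattern $\mathcal A$ and an integer $K\geq1$ such that
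$$\left|\frac{m_{\mathcal A}(\lambda)}{K}-\varphi(\lambda)\right|\le\varepsilon\qquad\text{for all }\lambda\in\mathbb C.$$

**Proof.** The first statement is Proposition 1. For the second, let $\varphi$ have the value $\varphi_i$ on $\mathcal E_i$, where the cells $\mathcal E_1,\dots,\mathcal E_r$ partition $\mathbb C$. Proposition 2 gives patterns $\mathcal W^{i}$ whose maximum nullity is $K_i$ on $\mathcal E_i$ and at most $\varepsilon K_i/(2r)$ elsewhere.

Choose an integer $K_0\ge(2/\varepsilon)\max_iK_i$. Let $\mathcal W$ be the direct sum of the $1\times1$ pattern $*$ and $\lfloor\varphi_iK_0/K_i\rfloor$ copies of each $\mathcal W^i$. Maximum nullities add under direct sums. For $\lambda\in\mathcal E_j$, the copies of $\mathcal W^j$ contribute between $\varphi_jK_0-K_j$ and $\varphi_jK_0$. All other summands together contribute at most $\varepsilon K_0/2$. Hence
$$|\nu_{\mathcal W}(\lambda)-\varphi(\lambda)K_0|\le\varepsilon K_0/2.$$
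Apply Proposition 3 and put $K=LK_0$. The additional error is at most $1/K_0\le\varepsilon/2$. ∎

By uniform approximation, the converse also holds when $\varphi$ is any continuous $[0,1]$-valued function of $c(\lambda)$, with $\varphi(0)\in[0,1]$ chosen freely.

**Corollary 1.** For every cell $\mathcal E$ and every $\varepsilon>0$, some second-order network has a profile that is positive on $\mathcal E$ and satisfies
$$\max_{\lambda\notin\mathcal E}m_{\mathcal A}(\lambda)\le\varepsilon\min_{\lambda\in\mathcal E}m_{\mathcal A}(\lambda).$$

**Proof.** Apply Theorem 1 to the indicator function of $\mathcal E$, with error $\varepsilon/(1+\varepsilon)$. ∎

**Example 2.** Take $\mathcal E=\mathrm i\mathbb R\setminus\{0\}$ and $\varepsilon=0.01$. For some choice of weights, the resulting network needs $k\geq 1$ inputs to control an undamped mode. Yet for every choice of weights, some input matrix with at most $k/100$ columns controls all modes other than undamped oscillations.

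The separation between real and nonreal modes does not rely on zero diagonal entries.

**Corollary 2.** For every $\varepsilon>0$, there are an arbitrary-diagonal pattern $\mathcal A$ and an integer $k\ge1$ such that
$$m_{\mathcal A}(\lambda)\ge k\quad(\lambda\notin\mathbb R),\qquad m_{\mathcal A}(\lambda)\le\varepsilon k\quad(\lambda\in\mathbb R).$$

**Proof.** Apply Proposition 2 to $\mathbb C\setminus\mathbb R$, with $\varepsilon/2$ and some $K\ge2/\varepsilon$. Then use the last assertion of Proposition 3, and put $k=LK$. ∎

### D. Comparison to Existing Results

Suppose that $f\equiv\,?$. The $\Delta$-network graph is then the same for every $\Delta$. Applying (1) with $\Delta=\mathbb C$ shows that $\mathcal Z$ is at least the maximum of the whole profile. By Corollary 1, the bound (1) can therefore exceed the true maximum on $\Delta$ by any prescribed factor whenever $\Delta$ misses a cell. This includes the real axis, the imaginary axis and every finite set.

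For the pattern of Corollary 2, every real matrix has nullity at most $\varepsilon k$. On the other hand, for a suitable $A$, the matrix $A-\mathrm iI$ is a complex matrix with the same pattern and nullity at least $k$. The strict inequality between fields found in [10] thus becomes an unbounded ratio of maximum nullities. Unlike the patterns of [10], ours contain off-diagonal entries $?$.

### E. Undirected Networks with Unstructured Nodes

We turn to Problem 2. Let $H$ be an undirected graph on the nodes, whose orders may be arbitrary. Suppose that all entries of $\mathcal A_{ij}$ are $?$ when $i=j$ or $ij$ is an edge of $H$, and that $\mathcal A_{ij}=0$ otherwise. The weights need not be symmetric.

Given $f\in\{*,?\}^n$, define a graph $\widehat H$ on the $N$ vertices. Two distinct vertices are adjacent if their nodes are adjacent in $H$, or if they lie in the same node $k$ and $f(k)=\,?$.

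**Theorem 2.** For such a network, suppose that $\Delta\cap\mathbb R=\emptyset$. Then, for every $\lambda\in\Delta$, the maximum of $\psi_A(\lambda)$ over $A\in\mathcal S(f,\mathcal A)$ equals the matching number of $\widehat H$.

**Proof.** Take a maximum matching. Place the block $\begin{bmatrix}0&1\\-|\lambda|^2&2\Re\lambda\end{bmatrix}$ on each matched pair, and zeros elsewhere. Each pair contributes an eigenvector for $\lambda$. If $f(k)=*$, then $A_{kk}$ is real and diagonal, so it has no eigenvalue in $\Delta$. This proves the lower bound.

For the upper bound, let $T$ be the set of vertices that are covered by every maximum matching and have a neighbor missed by some maximum matching. By the Gallai–Edmonds theorem [19], the matching number is
$$|T|+\sum_C\lfloor|C|/2\rfloor,$$
where $C$ runs over the components of $\widehat H-T$. Permutations within a node are automorphisms of $\widehat H$, so $T$ is a union of nodes.

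Let $A\in\mathcal S(f,\mathcal A)$, and let $A'$ be its principal submatrix outside $T$. Eigenvectors of $A$ that vanish on $T$ restrict to eigenvectors of $A'$, so $\psi_A(\lambda)\le|T|+\psi_{A'}(\lambda)$.

The matrix $A'$ has one diagonal block for each component of the remaining part of $H$. A block consisting of a single node with $f(k)=*$ contributes nothing. Every other block is a real matrix indexed by a component $C$ of $\widehat H-T$. In it, $\lambda$ and $\bar\lambda\ne\lambda$ have equal multiplicity, so it contributes at most $\lfloor|C|/2\rfloor$. ∎

**Example 3.** Let $f\equiv *$ in this setting. All edges of the $\Delta$-network graph other than loops are dotted, so its zero forcing sets are exactly the vertex covers of $H$. Computing the bound (1) is then NP-hard, whereas Theorem 2 gives the exact value in polynomial time. For a complete graph on $n$ scalar nodes, the bound is $n-1$ and the exact value is $\lfloor n/2\rfloor$.

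## V. Conclusions

Up to normalization and uniform approximation, every nonnegative step function is the multiplicity profile of a directed network of second-order nodes. Real modes decide strong structural controllability, but they do not bound multiplicities within any constant factor. For undirected networks with unstructured nodes and couplings, the nonreal part of the profile is constant and is given by a matching.

The networks in Theorem 1 are very large, and the theorem does not say which profiles occur exactly. We also leave open how fast the ratio in Corollary 2 can grow with the number of states, and whether it is unbounded for symmetric patterns.
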